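# Skim: How Much of the Gradients Must Byzantine SGD Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *gradient aggregation rule* (GAR) combines $n$ vectors of dimension $d$, up to $f$ of which come from Byzantine workers. Aksel (Boussetta et al., OPODIS 2020) tolerates any $f<n/2$ in time $\mathcal O(nd)$. This is usually called optimal, since it is the size of the input. We show that it is not, if the server has random access to the gradients and private random bits, and may fail with a small probability.

Take $n=2f+1$, isotropic normal gradients of variance $\sigma^2$, any fixed confidence, and $d$ at least logarithmic in $n$. Our GAR, Skim, reaches angular error $\mathcal O(\sigma\sqrt d)$ in time $\mathcal O(d+n\log n)$, and we prove that no GAR is asymptotically faster. More generally, for such gradients we determine, up to universal constants, how many entries must be read to reach error $\mathcal O(\sigma\sqrt{d/m})$ with probability $1-\delta$. The result covers all $1\le f<n/2$, $1\le m\le n-2f$ and $\delta\le1/16$, provided that $d/m$ exceeds a logarithmic threshold. We also give a variant of Aksel that runs in time $\mathcal O(n+d)$ at fixed confidence and needs only bounded variance. A failure probability is unavoidable: a GAR with bounded *expected* error must read $(f+1)d$ entries.

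**Keywords and phrases** Byzantine failures, Stochastic gradient descent, Sublinear algorithms, Lower bounds

## 1 Introduction

In distributed *stochastic gradient descent* (SGD), workers estimate the gradient of a cost function and a server combines their estimates. One Byzantine worker can move the average anywhere [5], so the server needs a robust GAR. Such rules are compared by their running time, their breakdown point, and their angular error, measured as the distance from the output to the true gradient.

Boussetta, El-Mhamdi, Guerraoui, Maurer and Rouault [7] designed Aksel to do well on all three counts. It averages the half of the gradients closest to the coordinate-wise median. It is a *full-GAR*, meaning that its output is an average of whole gradients. It tolerates any $f<n/2$ and runs in time $\mathcal O(nd)$. For normal gradients, its authors bound its error by $\mathcal O(\sigma\sqrt d\log n)$ with a prescribed probability. They regard the time and the breakdown point as optimal, and suggest randomness as a direction for further work.

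The claim about time looks safest at $n=2f+1$. There, a small sample of workers has a Byzantine majority about half of the time. A small sample of coordinates is no better, since an attacker can hide a huge value in one coordinate.

This paper asks how much of the input a GAR really has to read. The answer is a sum of two terms rather than a product. The first pays for reading a few gradients in full, which leaves two candidate outputs. The second pays for finding which candidate the majority supports, and does not depend on $d$.

**Related work.** When every entry is read, Peng and Neykov [17] show that the optimal mean squared error for normal data is of order
$$\frac{\sigma^2d}{n-2f}+\sigma^2\frac{f^2}{n^2}\log\frac{en}{n-2f}.$$
Their adversary may also choose whom to corrupt after seeing the data. They do not consider the cost of access.

Two approaches reduce the cost of aggregation. Allouah et al. [2] sample enough workers to keep a correct majority, and read their gradients in full. At $n=2f+1$ this takes a constant fraction of all workers. Random projections [18, 21] reduce the dimension, but the projection still processes all the entries, and [21] again describes $\mathcal O(nd)$ as optimal.

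Our lower bound reduces in part to deciding a majority from noisy bits. Feige et al. [13] showed that exact majority needs $\Theta(n\log(n/\delta))$ noisy queries, and Gu, Li and Xu [14] give sharp constants. Ben-David and Blais [4] treat a margin of order $\sqrt n$ at constant confidence. Lee and Valiant [16] treat an infinite population of coins with biases bounded away from $1/2$. We need all margins and all confidence levels, and our upper bound must tolerate Byzantine coins of arbitrary bias. We do not know of an earlier result that covers this.

Several ingredients of our algorithms are borrowed. Sampling coordinates to estimate inner products comes from sublinear optimization [8]. Producing a short list and pruning it by one-dimensional tests is standard in robust statistics [11]. Our list combines the subspace filter of [12], the selection criterion of [3] and the overlap argument of [19]. We also use the unbiased estimator of [6] and the round-robin selection of [1].

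**Table 1** Time and angular error for $n=2f+1$, normal gradients and a fixed failure probability $\delta\le1/16$. The bound for Skim requires $d\ge\ln(en/\delta)$.

| GAR | Time | Angular error |
|---|---|---|
| Aksel, as stated in [7] | $\mathcal O(nd)$ | $\mathcal O(\sigma\sqrt d\log n)$ |
| Lazy-Aksel (Theorem 10) | $\mathcal O(d+n)$ | $\mathcal O(\sigma\sqrt{d\log n})$ |
| Skim (Theorem 9) | $\mathcal O(d+n\log n)$ | $\mathcal O(\sigma\sqrt d)$ |
| Any GAR (Theorem 14) | $\Omega(d+n+\lambda^{-2}n\log n)$ | $\lambda\sigma\sqrt d$ |

**Contributions.** For $1\le f<n/2$ and a failure probability $0<\delta\le1/16$, define
$$k=n-2f,\qquad L=\ln\frac1\delta,\qquad J=\min\Big\{f,\frac{L}{\ln(n/f)}\Big\},\qquad N=n\ln\Big(1+\frac{nL}{k^2}\Big)+\frac{nL}{k}.$$
Here $k$ is the margin of the correct majority. Up to constants, $J$ is the sample size needed to meet a correct worker, and $N$ is the cost of deciding the majority. We prove the following.

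- **A tight bound.** For normal gradients, $\Theta\big(d(m+J)+mN\big)$ entries are necessary and sufficient to come within a constant factor of the error of averaging $m$ correct gradients. This holds for $1\le m\le k$ and $d\ge m(\ln(en/k)+L/k)$.
- **An optimal full-GAR.** Skim attains this bound in polynomial time without knowing $\sigma$. For fixed $m$ and $\delta$, its running time is optimal too.
- **Aksel's error bounds in time $\mathcal O(n+d)$.** At any fixed confidence, Lazy-Aksel matches or improves the order of the error bounds stated in [7]. It knows neither $f$ nor $\sigma$.
- **The case where $\mathcal O(nd)$ is optimal.** Any bound on the expected error requires reading $(f+1)d$ entries.

**Outline.** Section 2 gives the model and Section 3 the tools. Section 4 describes the algorithms, and Section 5 states their guarantees. Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

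## 2 Model

### 2.1 Distributed SGD

We study one synchronous step. The true gradient $\nabla F\in\mathbb R^d$ is arbitrary and unknown. Worker $i$ proposes $V_i\in\mathbb R^d$, and the server outputs an estimate $A$ of $\nabla F$.

A *read* reveals one entry $V_i[j]$. The server chooses its reads adaptively and may use private randomness. We count reads in the worst case, so their number is a lower bound on the running time. As in [7], the cost of a GAR excludes computing and transmitting the gradients. Time is measured in operations on real numbers, and diagonalizing a $K\times K$ matrix is counted as $K^{\mathcal O(1)}$ operations.

### 2.2 Adversary

A fixed, unknown set of at most $f$ workers is Byzantine. They know $\nabla F$, the GAR and all correct vectors, and may collude. They do not know the server's random bits for the current step. Their vectors are fixed before the first read.

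### 2.3 Assumptions

The following are Assumptions 1, 4 and 5 of [7]. The first always holds. Each result says which of the other two it uses.

▶ **Assumption 1** (Breakdown point). *$n>2f$ and $f\ge1$.*

▶ **Assumption 2** (Bounded variance). *Each correct vector satisfies $\mathbb E V_i=\nabla F$ and $\mathbb E\|V_i-\nabla F\|^2\le d\sigma^2$.*

▶ **Assumption 3** (Normal distribution). *The correct vectors are independent with law $\mathcal N(\nabla F,\sigma^2I_d)$, where $\sigma>0$.*

▶ **Definition 4.** *A GAR is $(\lambda,\delta)$-accurate if, under Assumption 3, for every $\nabla F$ and every adversary,*
$$\Pr\big[\|A-\nabla F\|\le\lambda\sigma\sqrt d\big]\ge1-\delta .$$

Throughout, $0<\delta\le1/16$ and $h=n-f=(n+k)/2$. The letters $c$ and $C$ denote positive universal constants.

## 3 Preliminaries

### 3.1 Normal matrices and tests

Let $\Xi$ be a $d\times g$ matrix of independent standard normal entries. For $x\ge0$, each of the bounds
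$$\|\Xi\|_{\rm op}\le\sqrt d+\sqrt g+x,\qquad \|\Xi\|_{\rm F}\le\sqrt{dg}+x\tag{1}$$
fails with probability at most $e^{-x^2/2}$ [10].

If a test between two laws $P$ and $P'$ errs with probability at most $\alpha$ under each, the Bretagnolle–Huber inequality [20] gives
$$\mathrm{KL}(P\,\|\,P')\ge\ln\frac1{4\alpha}.\tag{2}$$

### 3.2 Sums of independent bits

Let $X$ be a sum of independent Bernoulli variables, with variance $v>0$. Its law is unimodal, with a mode at $\lfloor\mathbb EX\rfloor$ or $\lceil\mathbb EX\rceil$ [9]. Hence
$$\Pr[X=j]\text{ is nonincreasing for }j\ge\lceil\mathbb EX\rceil.\tag{3}$$
Also $|\mathbb Ee^{\mathrm iuX}|\le e^{-v(1-\cos u)}\le e^{-2vu^2/\pi^2}$ for $|u|\le\pi$. Fourier inversion then gives
$$\max_j\Pr[X=j]\le1/\sqrt v.\tag{4}$$

### 3.3 Estimating a function of a coin

The *bias* of a coin is its probability of heads. The next estimator is due to Blanchet and Glynn [6]. We include its short proof.

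▶ **Lemma 5.** *Let $\varphi\in C^2[0,1]$ satisfy $|\varphi|,|\varphi''|\le B$. Given a coin of unknown bias $\theta$, one can generate a variable of mean $\varphi(\theta)$ and second moment $\mathcal O(B^2)$, using two flips on average.*

## 4 The Skim Algorithm

### 4.1 Skim

Skim uses two subroutines, Shortlist and Vote, described below. The constants $C_0$ and $C_1$ are universal and large enough.

**Algorithm 1** Skim, with parameters $f$, $\delta$ and an integer $m\ge1$.

1. Draw a uniform set $P$ of $K=\min\{n,\lceil m+mL/d+C_0J\rceil\}$ workers. Read their vectors in full.
2. Run Shortlist on these vectors to get two candidates $y$ and $y'$. If $y=y'$, return $y$.
3. Let $u=(y-y')/\|y-y'\|$ and $z=(y+y')/2$. To *flip the coin of worker $i$*, draw $m$ independent coordinates, choosing $j$ with probability $u[j]^2$. The result is heads if the average of $(V_i[j]-z[j])/u[j]$ over these coordinates is positive.
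4. Run Vote on the $n$ coins. Return $y$ if it answers heads, and $y'$ otherwise.

**Shortlist.** For $T\subseteq P$, let $\bar V_T$ be the average of its vectors. The *spread* of $T$ is
$$\max_{\|e\|=1}\Big(\sum_{i\in T}\langle V_i-\bar V_T,e\rangle^2\Big)^{1/2}.$$
If $d<100$, pad the vectors with zeros. Start with weights $w_i=1$ for $i\in P$, and repeat the following round.

1. Let $U=\{i:w_i\ge1/2\}$. Stop if $|U|<0.4K$.
2. Let $\bar V_w$ be the weighted mean and $\Sigma=\sum_iw_i(V_i-\bar V_w)(V_i-\bar V_w)^{\top}$. Let $a_1\ge a_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $e_1,e_2,\ldots$ Let $\Pi$ project onto the span of $e_1,\dots,e_{100}$.
3. For each $i\in U$, *record* the set of the $\lceil0.4K\rceil$ workers $i'\in U$ with smallest $\|\Pi(V_{i'}-V_i)\|$.
4. Stop if $a_{100}=0$. Otherwise let $\tau_i=\sum_{l\le100}\langle V_i-\bar V_w,e_l\rangle^2/a_l$, and multiply each $w_i$ by $1-\tau_i/\max_{i':w_{i'}>0}\tau_{i'}$.

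Let $T_1$ be a recorded set of least spread. Let $T_2$ have least spread among the recorded sets that share fewer than $K/15$ workers with $T_1$. If there is no such set, let $T_2=T_1$. Return $\bar V_{T_1}$ and $\bar V_{T_2}$.

**Vote.** The input is $n$ coins of unknown biases $\theta_1,\dots,\theta_n$. Let $t=0$ if $k^2\ge nL$. Otherwise let $t$ be the least odd integer that is at least $C_1N/n$. Let $g(\theta)$ be the expected sign of the number of heads minus the number of tails in $t$ flips of bias $\theta$. In particular, $g=0$ when $t=0$.

Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$ with $\chi(1-\theta)=-\chi(\theta)$, equal to $0$ on $[0.2,0.8]$ and to $1$ on $[0.9,1]$. Put $\varphi=\chi\cdot(1-|g|)$.

1. Flip each coin $t$ times. Let $Y_i$ be the sign of heads minus tails for coin $i$.
2. Compute an estimate $Z$ of $\sum_i\varphi(\theta_i)$, accurate to $k/8$ with probability $1-\delta/8$. This is done by applying Lemma 5 to randomly chosen coins (Appendix A.3).
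3. Answer heads if $\sum_iY_i+Z>0$, and tails otherwise.

### 4.2 Rationale

The sample $P$ may lack a correct majority, but almost half of it is correct. This is enough to narrow the answer down to two candidates. The server knows both in full, so it can sample exactly the coordinates where they disagree. A huge value hidden in one coordinate now attracts the reads.

Flipping every coin until almost all correct workers vote correctly would cost about $n\log(n/k)$ flips. This is more than necessary when $k$ is near or above $\sqrt n$. With fewer flips, correct workers sometimes err while Byzantine workers need not, which can overturn a small margin. The term $Z$ cancels this effect. The corrected mean vote $g+\varphi$ is exactly $1$ for every bias of at least $0.9$, and is never below $-1$.

### 4.3 Complexity

Step 1 of Skim makes $Kd$ reads. Each round of Shortlist stops or sets a weight to zero, so there are at most $K+1$ rounds. They can all be carried out on the Gram matrix of the sample, in total time $\mathcal O(K^2d)+K^{\mathcal O(1)}$. After $\mathcal O(d)$ preprocessing by the alias method, a flip costs $m$ reads and $\mathcal O(m)$ time.

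### 4.4 A lazy version of Aksel

Let $M$ be the coordinate-wise median of all $n$ vectors. Aksel looks for gradients close to $M$. Sampling coordinates lets us find one while computing only a few entries of $M$.

**Algorithm 2** Lazy-Aksel, with parameter $\delta$.

1. Draw $K'=\lceil4\ln(2/\delta)\rceil$ workers independently and uniformly. Read their vectors in full.
2. Hold a duel between each pair $y,y'$ of these vectors. Draw $2\lceil4\ln(K'^2/\delta)\rceil+1$ independent coordinates, choosing $j$ with probability proportional to $(y[j]-y'[j])^2$. Each drawn coordinate votes for the vector whose entry is closer to $M[j]$, and the majority wins. Ties and duels between equal vectors are settled arbitrarily.
3. Return a vector with the most wins.

## 5 Theoretical Guarantees

### 5.1 The two subroutines

▶ **Lemma 6** (One candidate is good). *Suppose that $T_0\subseteq P$, $\mu\in\mathbb R^d$ and $\rho>0$ satisfy $|T_0|\ge0.48K$ and $\sum_{i\in T_0}\langle V_i-\mu,e\rangle^2\le\rho^2$ for every unit vector $e$. Then one output of Shortlist is within $1400\rho/\sqrt K$ of $\mu$.*

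▶ **Lemma 7** (Majority of unreliable coins). *Vote uses $\mathcal O(N)$ flips and operations. If at least $n/2+3k/8$ coins have bias at least $0.9$, it answers heads with probability at least $1-\delta/4$, whatever the other biases are. The same holds for bias at most $0.1$ and tails.*

### 5.2 Angular error

The adversary can influence the direction $u$. We therefore need to control the noise in all directions at once. We assume
$$1\le m\le k,\qquad d\ge m\Big(\ln\frac{en}k+\frac Lk\Big).\tag{5}$$
For $f\ge n/4$ and fixed $\delta$, this says, up to constants, that the target $\sigma^2d/m$ lies between the optimal risk of [17] and the variance of one worker.

▶ **Lemma 8** (Few correct workers are atypical). *Under Assumption 3 and (5), the following holds with probability at least $1-\delta/4$. For every unit vector $u$, all but at most $k/8$ correct workers satisfy*
$$|\langle V_i-\nabla F,u\rangle|\le C\sigma\sqrt{d/m}\qquad\text{and}\qquad\|V_i-\nabla F\|\le C\sigma\sqrt d .$$

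▶ **Theorem 9.** *There is a universal constant $C_*$ such that, under (5), Skim is $(C_*/\sqrt m,\delta)$-accurate. It returns the average of a set of proposed vectors. It makes $\mathcal O(d(m+J)+mN)$ reads and runs in time $\mathcal O(K^2d+mN)+K^{\mathcal O(1)}$. For fixed $m$ and $\delta$, its time is $\mathcal O(d+N)$.*

▶ **Theorem 10.** *Lazy-Aksel runs in time $\mathcal O(L^2d+L^3n)$. With probability at least $1-2\delta$, its error is at most*
$$C\sigma\sqrt{\frac{dn}{k\delta}}\ \text{ under Assumption 2},\qquad C\sigma\sqrt{\frac{d\ln(en/k)}{\delta}}\ \text{ under Assumption 3}.$$

For comparison, Lemma 10 of [7] bounds Aksel's root mean squared error by a quantity of order $\sigma\sqrt d\,n/k$ under Assumption 2. Its Lemma 17 states $\mathcal O(\sigma\sqrt d\log n)$ with a prescribed probability under Assumption 3.

## 6 Lower Bounds

In Lemmas 11–13, $Q$ is the number of reads of an arbitrary $(\lambda,\delta)$-accurate GAR, with $\lambda>0$. The GAR may know all parameters and use unlimited computation. The attacks do not need to see the correct vectors.

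### 6.1 The cost of the coordinates

The server must meet a correct worker in every coordinate, and must also average out the noise.

▶ **Lemma 11.** *$Q\ge dJ/8$.*

▶ **Lemma 12.** *$Q\ge d/(72\lambda^2)$.*

### 6.2 The cost of the majority

Let the Byzantine workers behave like correct workers whose gradient is $-\nabla F$. The server must then find which of two noisy groups is larger.

▶ **Lemma 13.** *Let $\ell=\min\{k,L/2\}$ and $R=n\ell/k^2$. There is a universal constant $R_0\ge2$ such that:*

- *(a) $Q\ge nL/(32k\lambda^2)$.*
- *(b) If $k\le n/2$ and $L\le n/32$, then $Q\ge c\min\{n,n^2L/k^2\}/\min\{\lambda^2,1\}$.*
- *(c) If $R\ge R_0$, then $Q\ge n\ln R/(96\lambda^2)$.*

Part (c) is the main step. With too few reads, the posterior law of the size of one group keeps a large variance. We show that such a law cannot strongly prefer size $h$ to size $f$, unless $h$ lies far in its tail. That exception is rare when the true size is $h$.

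### 6.3 The trade-off

▶ **Theorem 14.** *Every $(\lambda,\delta)$-accurate GAR makes at least*
$$c\Big(dJ+\frac{d+N}{\lambda^2}\Big)$$
*reads. If $n=2f+1$, it also makes at least $cn$ reads, whatever $\lambda$ is.*

Combining Theorems 9 and 14 gives the main result.

▶ **Corollary 15.** *Under (5), the least number of reads of a $(C_*/\sqrt m,\delta)$-accurate GAR is*
$$\Theta\left(dm+d\min\Big\{f,\frac{L}{\ln(n/f)}\Big\}+mn\ln\Big(1+\frac{nL}{k^2}\Big)+\frac{mnL}k\right).$$
*For $n=2f+1$ and $m=1$, this is $\Theta\big(d\min\{n,\log(1/\delta)\}+n\log(n/\delta)\big)$.*

Theorem 14 also shows that Lazy-Aksel has optimal time at $n=2f+1$ and fixed confidence. If moreover $d=\mathcal O(n)$, then $\mathcal O(n+d)$ reads force $\lambda=\Omega(\sqrt{\log n})$. Its error is then optimal for that budget as well.

The last result identifies a guarantee for which Aksel's time cannot be improved when $f=\Theta(n)$.

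▶ **Proposition 16.** *Suppose that, under Assumption 3, a GAR has $\mathbb E\|A-\nabla F\|$ bounded uniformly over gradients and adversaries. When all workers are correct, it almost surely reads at least $f+1$ entries in every coordinate.*

## 7 Concluding Remarks

**Summary.** At fixed confidence, the optimal breakdown point does not force a server to read its whole input. For normal gradients in the range (5), tolerating a Byzantine minority costs a constant factor over averaging $m$ gradients, plus $\Theta(mN)$ reads. The latter term is independent of the dimension. To cover $T$ steps of SGD, replace $\delta$ by $\delta/T$, which adds $\ln T$ to $L$.

**Discussion.** Our constants are large, and we make no empirical claim. Corollary 15 concerns reads. When $m$ or $L$ grows, the running time of Skim can exceed its number of reads. We have not matched the lower bound for every $\lambda\gg1$. The analysis of Vote needs the Byzantine vectors to be fixed before they are read. Finally, the lower bounds concern a single step. It remains open whether a server that remembers earlier steps can avoid paying for the majority each time.

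## A Proofs of the Upper Bounds

In both appendices we rescale so that $\sigma=1$. We write $\mu=\nabla F$ and $\xi_i=V_i-\mu$. We also put $r=\sqrt{d/m}$, which is at least $1$ under (5).

### A.1 Proof of Lemma 5

Draw a level $l\ge0$ with probability $p_l=\frac23\,3^{-l}$, and flip the coin $2^l$ times. The expected number of flips is $2$. Let $X_l$ be the frequency of heads. For $l\ge1$, let $X_l'$ and $X_l''$ be the frequencies in the two halves. Output $\Delta_l/p_l$, where
$$\Delta_0=\varphi(X_0),\qquad\Delta_l=\varphi(X_l)-\tfrac12\big(\varphi(X_l')+\varphi(X_l'')\big).$$
For $l\ge1$, Taylor's formula gives $|\Delta_l|\le B(X_l'-X_l'')^2/8$. Since $\mathbb E(X_l'-X_l'')^4=\mathcal O(4^{-l})$, the second moment is
$$\sum_l\mathbb E\Delta_l^2/p_l=\mathcal O\Big(B^2\sum_l(3/4)^l\Big)=\mathcal O(B^2).$$
The mean is $\sum_l\mathbb E\Delta_l$, which telescopes to $\lim_l\mathbb E\varphi(X_l)=\varphi(\theta)$. ◀

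### A.2 Proof of Lemma 6

*The filter spares $T_0$.* Consider a round with $a_{100}>100\rho^2$. By definition, $\sum_{i\in P}w_i\tau_i=100$. Let $W$ be the weight of $T_0$, let $y_0$ be its weighted mean, and put $v=y_0-\bar V_w$. Then
$$\sum_{i\in T_0}w_i\tau_i=\sum_{l\le100}\frac1{a_l}\sum_{i\in T_0}w_i\langle V_i-y_0,e_l\rangle^2+W\sum_{l\le100}\frac{\langle v,e_l\rangle^2}{a_l}.$$
Replacing $y_0$ by $\mu$ can only increase the first term, so that term is at most $100\rho^2/a_{100}\le1$. The second term is also at most $1$. Indeed, $Wvv^\top\preceq\Sigma$, and it suffices to evaluate both quadratic forms at $\sum_{l\le100}\langle v,e_l\rangle e_l/a_l$.

Worker $i$ loses weight in proportion to $w_i\tau_i$. So $T_0$ bears at most $1/50$ of the loss in such a round. As long as all rounds are of this kind, $T_0$ loses at most $0.02K$ in total, and hence $|U\cap T_0|\ge0.44K$. Shortlist therefore reaches a first round with $a_{100}\le100\rho^2$, and $|U\cap T_0|\ge0.44K$ still holds in that round.

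*A good set is recorded in that round.* We have $\sum_{i\in T_0}\|\Pi(V_i-\mu)\|^2\le100\rho^2$. So at most $0.04K$ members of $T_0$ have $\|\Pi(V_i-\mu)\|>50\rho/\sqrt K$. At least $\lceil0.4K\rceil$ members of $U\cap T_0$ remain. Let $T^*$ be the set recorded for one of them. By the triangle inequality,
$$\|\Pi(V_i-\mu)\|\le150\rho/\sqrt K\qquad\text{for all }i\in T^*.$$

Now let $e$ be a unit vector with $\Pi e=0$. Then
$$\sum_{i\in U}\langle V_i-\bar V_w,e\rangle^2\le2e^\top\Sigma e\le200\rho^2.$$
The triangle inequality in $\mathbb R^{U\cap T_0}$ gives $|\langle\bar V_w-\mu,e\rangle|\sqrt{|U\cap T_0|}\le(\sqrt{200}+1)\rho$. As $|T^*|\le|U\cap T_0|$, it follows that $\sum_{i\in T^*}\langle V_i-\mu,e\rangle^2\le(30\rho)^2$.

Splitting an arbitrary unit vector $e$ into $\Pi e$ and $e-\Pi e$, we get
$$\sum_{i\in T^*}\langle V_i-\mu,e\rangle^2\le(180\rho)^2.$$
In particular, $T^*$ has spread at most $180\rho$.

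*One output is close to $\mu$.* Among any three subsets of $P$ of size at least $0.4K$, two share at least $K/15$ workers, by inclusion–exclusion. If $|T_1\cap T^*|\ge K/15$, put $T=T_1$. Otherwise $T^*$ was eligible when $T_2$ was chosen, and $|T_2\cap T^*|\ge K/15$. In that case put $T=T_2$.

In both cases $T$ has spread at most $180\rho$. Take $e$ in the direction of $\bar V_T-\mu$. The triangle inequality in $\mathbb R^{T\cap T^*}$ gives $\sqrt{K/15}\,\|\bar V_T-\mu\|\le360\rho$, which proves the claim. ◀

### A.3 Proof of Lemma 7

By symmetry it suffices to treat heads. Let $H$ be the set of coins of bias at least $0.9$, so that $2|H|-n\ge3k/4$. By construction, $g+\varphi\ge-1$ everywhere and $g+\varphi=1$ on $[0.9,1]$.

*The correction is small.* For odd $t$ and $\theta\ge0.8$,
$$1-g(\theta)=2\sum_{j<t/2}\binom tj\theta^j(1-\theta)^{t-j}.$$
This function and its first two derivatives are bounded in absolute value by $2\cdot2^tt^2\,0.2^{t/2-2}=\mathcal O(0.9^t)$. The range $\theta\le0.2$ is symmetric, and $\varphi$ vanishes in between. Thus $|\varphi|,|\varphi''|\le B:=C\cdot0.9^t$, and this also holds for $t=0$.

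When $t>0$ we have $N/n\ge\ln2$. So for $C_1$ large enough,
$$B\le\frac{e^{-16N/n}}{64}\le\frac{k^2}{64nL}\,e^{-16L/k}.\tag{6}$$

*Computing $Z$.* If $nB\le k/8$, take $Z=0$. Otherwise, pick a uniform coin, apply Lemma 5 and multiply by $n$. The result has mean $\sum_i\varphi(\theta_i)$ and variance $\mathcal O(n^2B^2)$.

Average a block of $b=\lceil Cn^2B^2/k^2\rceil$ independent copies. Abort the block, with value $0$, if it would need more than $40b$ flips. By the inequalities of Chebyshev and Markov, a block is accurate to $k/8$ with probability at least $0.9$. The median $Z$ of $\mathcal O(L)$ blocks is then accurate to $k/8$ with probability at least $1-\delta/8$.

This takes $\mathcal O(Ln^2B^2/k^2)$ flips and evaluations of $\varphi$. If $t=0$, then $nL/k^2\le1$, so the number is $\mathcal O(N)$. If $t>0$, the number is $\mathcal O(n)$ by (6), and each evaluation takes $\mathcal O(t)$ operations. Since $nt=\mathcal O(N)$, the total cost of Vote is $\mathcal O(N)$.

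*The corrected sum is positive.* Let $S=\sum_i(Y_i+\varphi(\theta_i))$. It remains to show that $\Pr[S\le k/4]\le\delta/8$. If $t=0$, then $S\ge3k/4$ surely. Assume $t>0$ and let $\eta>0$.

For $i\in H$, put $p=\Pr[Y_i=-1]$. Then $\varphi(\theta_i)=2p\le B$, so
$$\ln\mathbb Ee^{-\eta(Y_i+\varphi(\theta_i))}\le-\eta+p(e^{2\eta}-1-2\eta)\le-\eta+B\eta^2e^{2\eta}.$$
For $i\notin H$, put $p=\min\{\Pr[Y_i=1],B/2\}$. The bounds $g+\varphi\ge-1$ and $|\varphi|\le B$ give $-\varphi(\theta_i)\le2p$, so
$$\ln\mathbb Ee^{-\eta(Y_i+\varphi(\theta_i))}\le\eta+p(e^{-2\eta}-1+2\eta)\le\eta+B\eta^2.$$
By independence and Markov's inequality,
$$\Pr[S\le k/4]\le\exp\big(-k\eta/2+nB\eta^2e^{2\eta}\big).$$
Take $\eta=8L/k$. By (6), the right side is at most $e^{-3L}\le\delta/8$. ◀

### A.4 Proof of Lemma 8

Let $b=\lfloor k/16\rfloor+1$ and $x^2=2b\ln(en/b)+2\ln(8/\delta)$. There are at most $(en/b)^b$ sets of $b$ correct workers. With probability at least $1-\delta/4$, both bounds in (1) hold for the noise matrix $\Xi$ of every such set.

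Since $b\ge k/16$, condition (5) gives $d/b\le16r^2$ and $x^2/b=\mathcal O(r^2)$. Hence $\|\Xi\|_{\rm op}\le Cr\sqrt b$ and $\|\Xi\|_{\rm F}\le C\sqrt{db}$ for every such set.

The first bound rules out $b$ correct workers with $|\langle\xi_i,u\rangle|>Cr$, for any unit $u$. The second rules out $b$ correct workers with $\|\xi_i\|>C\sqrt d$. So there are at most $2(b-1)\le k/8$ exceptions. ◀

### A.5 Proof of Theorem 9

*The sample.* Let $T_0$ be the set of correct workers in $P$. If $K=n$ or $K\ge2f$, then $|T_0|\ge K/2$. Otherwise, taking $C_0\ge2$, we have $K\ge C_0L/\ln(n/f)$. Hoeffding's bound, which is valid without replacement [15], gives
$$\Pr[|T_0|<0.48K]\le\exp\big(-K\,\mathrm{kl}(0.52,f/n)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. We have $\mathrm{kl}(0.52,x)\ge c\ln(1/x)$ for $0<x\le1/2$. So this probability is at most $\delta/4$ when $C_0$ is large enough.

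*The candidates.* The set $P$ is independent of the noise. By (1), with probability at least $1-\delta/4$, the noise matrix of $T_0$ has operator norm at most
$$\rho=\sqrt d+\sqrt K+\sqrt{2\ln(4/\delta)}.$$
By (5), both $m$ and $mL/d$ are at most $n$. Thus $K\ge m$ and $K\ge mL/d$, which gives $\rho/\sqrt K\le4r$. By Lemma 6, one candidate is within $\mathcal O(r)$ of $\mu$. Say it is $y$, the other case being symmetric.

*The vote.* Condition on the proposed vectors and on $P$. Assume the two events above and the event of Lemma 8. The flips are now independent, and each coin has a fixed bias. Let $D=\|y-y'\|>0$.

For a sampled coordinate $j$,
$$\frac{V_i[j]-z[j]}{u[j]}=X+\frac D2,\qquad\text{where }X=\frac{V_i[j]-y[j]}{u[j]}.$$
We have $\mathbb EX=\langle V_i-y,u\rangle$ and $\mathbb EX^2\le\|V_i-y\|^2$. Tails requires the average of $m$ copies of $X$ to be at most $-D/2$. By Markov's inequality applied to the square of this average,
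$$\Pr[\text{tails}]\le\frac4{D^2}\Big(\langle V_i-y,u\rangle^2+\frac{\|V_i-y\|^2}m\Big).$$
By Lemma 8, this is at most $Cr^2/D^2$ for at least $h-k/8=n/2+3k/8$ workers.

If $D^2\ge10Cr^2$, Lemma 7 shows that Skim returns $y$ with probability at least $1-\delta/4$. Otherwise both candidates are within $\mathcal O(r)$ of $\mu$. The four failure probabilities add up to at most $\delta$.

*The cost.* There are $Kd+\mathcal O(mN)$ reads. We have $Kd=\mathcal O(d(m+J)+mL)$ and $L\le N$, which gives the stated bound. The running time follows from Section 4.3 and Lemma 7. For fixed $m$ and $\delta$, $K$ is bounded. ◀

### A.6 Proof of Theorem 10

There are $\mathcal O(L^2)$ duels. Each takes time $\mathcal O(d+Ln)$, using linear-time median selection.

Consider a duel with $\|y'-M\|>5\|y-M\|$, so that $\|y-y'\|>4\|y-M\|$. Coordinate $j$ can vote for $y'$ only if $|y[j]-y'[j]|\le2|y[j]-M[j]|$. Such coordinates have total probability at most $4\|y-M\|^2/\|y-y'\|^2<1/4$. By Hoeffding's bound, $y'$ wins with probability at most $\delta/K'^2$. So with probability at least $1-\delta/2$, every winner is at most five times as far from $M$ as its opponent.

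In a tournament, a player with the most wins beats every other player directly or through one intermediary. Hence every sampled worker $i$ satisfies $\|A-M\|\le25\|V_i-M\|$, and so
$$\|A-\mu\|\le26\|M-\mu\|+25\|\xi_i\|.$$

Fix a set $H$ of $h$ correct workers, and let $s^2=\frac1h\sum_{i\in H}\|\xi_i\|^2$. At least $h/2>n/4$ of them have $\|\xi_i\|^2\le2s^2$. The sample contains one of these with probability at least $1-\delta/2$. Thus, with probability at least $1-\delta$,
$$\|A-\mu\|\le26\|M-\mu\|+36s.\tag{7}$$

In each coordinate $j$, at least $n/2-f=k/2$ workers of $H$ have $|\xi_i[j]|\ge|M[j]-\mu[j]|$. Therefore $\|M-\mu\|^2\le2hs^2/k$. Under Assumption 2, $\mathbb Es^2\le d$, so the right side of (7) has second moment $\mathcal O(dn/k)$.

Under Assumption 3, the same count gives
$$\frac k2\,\mathbb Ee^{(M[j]-\mu[j])^2/4}\le\sum_{i\in H}\mathbb Ee^{\xi_i[j]^2/4}=\sqrt2\,h.$$
By Jensen's inequality, $\mathbb E\|M-\mu\|^2\le4d\ln(2\sqrt2h/k)$. The second moment is then $\mathcal O(d\ln(en/k))$. In both cases Markov's inequality finishes the proof. ◀

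## B Proofs of the Lower Bounds

We may assume that no entry is read twice. The *transcript* consists of the server's random bits, the positions it reads and the values it sees. Each position is determined by the earlier part of the transcript. So when the entries are independent given some parameters, the likelihood of those parameters is the product of the densities of the entries read.

### B.1 Proof of Lemma 11

Run the GAR with $\mu=0$ and all workers correct. Some coordinate $j$ receives at most $Q/d$ reads in expectation. Let $q=\lfloor2Q/d\rfloor$. If $q>f/2$, then $Q\ge df/4$ and we are done. Assume $q\le f/2$.

With probability at least $1/2-\delta\ge1/4$, coordinate $j$ receives at most $q$ reads and $\|A\|\le\lambda\sqrt d$. A uniform set of $f$ workers contains any given $q$ workers with probability at least $(f/2n)^q$. So there is a fixed set $\mathcal B$ of $f$ workers for which the following event has probability at least $\frac14(f/2n)^q$: all reads in coordinate $j$ fall in $\mathcal B$, and $\|A\|\le\lambda\sqrt d$.

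Now add $3\lambda\sqrt d$ to coordinate $j$ of $\mu$ and of every vector outside $\mathcal B$. This is a legal execution with Byzantine set $\mathcal B$. On the event above the transcript is unchanged, so the GAR fails. Thus $\delta\ge\frac14(f/2n)^q$, and
$$\frac{2Q}d\ge q\ge\frac{\ln(1/(4\delta))}{\ln(2n/f)}\ge\frac L{4\ln(n/f)}.$$
This gives $Q\ge dJ/8$. ◀

### B.2 Proof of Lemma 12

By Lemma 11, $Q\ge1$. Let all workers be correct and draw $\mu\sim\mathcal N(0,(d/Q)I_d)$. Given the transcript, the coordinates of $\mu$ are independent and normal. A coordinate read $q$ times has variance $1/(Q/d+q)$. At least $d'=\lceil d/2\rceil$ coordinates have $q\le2Q/d$, and hence variance at least $d/(3Q)$.

Among balls of a given radius, a normal law gives the most mass to the one centered at its mean. So the GAR succeeds with probability at most $\Pr[\chi^2_{d'}\le3Q\lambda^2]$. If $Q\le d/(72\lambda^2)$, the Chernoff bound shows that this is at most
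$$\Pr[\chi^2_{d'}\le d'/12]\le(e/12)^{d'/2}<1/2,$$
a contradiction. ◀

### B.3 Proof of Lemma 13

Let $a=2\lambda$. Give each worker a sign $\varepsilon_i\in\{-1,1\}$, and draw all its entries independently from $\mathcal N(a\varepsilon_i,1)$. Let $X$ be the number of positive signs.

If $X\ge h$, this is a legal execution with $\mu=(a,\dots,a)$. If $X\le f$, it is a legal execution with $\mu=-(a,\dots,a)$. Say that the GAR *answers plus* when the coordinates of $A$ have a positive sum. It answers plus with probability at least $1-\delta$ in the first case, and at most $\delta$ in the second.

**Part (a).** Fix signs with $X=h$. Some $k$ positive workers together receive at most $kQ/h$ reads in expectation. Reversing their signs gives $X=f$.

Each read of one of these workers contributes $2a^2$ to the divergence between the two laws of the transcript. The other reads contribute nothing. By (2),
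$$2a^2kQ/h\ge\ln\frac1{4\delta}\ge\frac L2.$$
Since $h>n/2$, part (a) follows.

**Part (b).** Let $\gamma=k/(2n)+\sqrt{L/(2n)}$, which is at most $3/8$. Compare two priors with independent signs, positive with probability $\frac12+\gamma$ under the first and $\frac12-\gamma$ under the second. By Hoeffding's bound, $X\ge h$ under the first and $X\le f$ under the second, each with probability at least $1-\delta$. So by (2), the divergence between the transcripts is at least $\ln(1/(8\delta))\ge L/4$.

We bound the contribution of one read, given the past. Let $p$ and $p'$ be the posterior probabilities, under the two priors, that the worker being read is positive. Their odds differ by the same factor as the prior odds:
$$\omega=\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^2\le1+128\gamma.$$
Hence $0\le p-p'\le(\omega-1)\min\{p',1-p'\}$.

Let $\psi_+$ and $\psi_-$ be the densities of $\mathcal N(a,1)$ and $\mathcal N(-a,1)$. The two laws of the value read are their mixtures with weights $p$ and $p'$. The divergence between these is at most their $\chi^2$-divergence:
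$$\int\frac{(p-p')^2(\psi_+-\psi_-)^2}{p'\psi_++(1-p')\psi_-}\le(\omega-1)^2\int\frac{(\psi_+-\psi_-)^2}{\psi_++\psi_-}\le2(\omega-1)^2\int\big(\sqrt{\psi_+}-\sqrt{\psi_-}\big)^2.$$
The last integral equals $2(1-e^{-a^2/2})$. By the chain rule,
$$L/4\le CQ\gamma^2\min\{\lambda^2,1\}.$$
Since $\gamma^2\le k^2/n^2+L/n$, part (b) follows.

**Part (c).** Suppose that $Q<n\ln R/(24a^2)$. Let $\mathbb P$ be the law in which the signs are independent and uniform, and let $\mathbb P_j=\mathbb P(\cdot\mid X=j)$. The standard entropy bound on binomial coefficients gives
$$\beta:=\mathbb P(X=h)=\mathbb P(X=f)\ge\frac{e^{-k^2/n}}{\sqrt{2n}}\ge\frac{e^{-\ell}}{\sqrt{2n}},$$
where the last step uses $k^2/n=\ell/R$.

Under $\mathbb P$, the signs remain independent given the transcript. The log-odds $\Lambda_i$ of worker $i$ is $2a$ times the sum of its entries that were read. Let $\pi$ be the resulting posterior law of $X$. By Bayes' rule, for any event $E$ determined by the transcript,
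$$\mathbb P_j(E)=\mathbb E_{\mathbb P}[\pi(j)\mathbf 1_E]/\beta\qquad\text{for }j\in\{f,h\}.\tag{8}$$

Define
$$\kappa(x)=\ln\sum_j\pi(j)e^{xj},\qquad\pi_x(j)=\pi(j)e^{xj-\kappa(x)}.$$
Then $\pi_x$ is the law of a sum of independent bits with log-odds $\Lambda_i+x$. It has mean $\kappa'(x)$ and variance $\kappa''(x)$.

*Step 1: the posterior variance is large.* Let $q_i$ be the number of reads of worker $i$. The sum of these entries is $a\varepsilon_iq_i+W_i$. Given the signs, $W_i$ is the final value of a martingale, and $\mathbb EW_i^2=\mathbb Eq_i$. By the Cauchy–Schwarz inequality, under $\mathbb P_h$,
$$\mathbb E\sum_i|\Lambda_i|\le2a^2Q+2a\sqrt{nQ}\le3a^2Q+n.$$
Let $G$ be the event $\frac1n\sum_i|\Lambda_i|\le4+\frac12\ln R$. Markov's inequality gives $\mathbb P_h(G)\ge3/4$.

A bit of log-odds $\Lambda$ has variance at least $e^{-|\Lambda|}/4$. So on $G$, Jensen's inequality gives
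$$\kappa''(x)\ge v:=\frac n{4e^5\sqrt R}\qquad\text{for all }|x|\le1.$$

*Step 2: $h$ is rarely far in the lower tail.* Let $\eta=\ell/k\le1$. Let $E$ be the event that $G$ holds and $\kappa'(-\eta)>f$. On $E$, Taylor's formula gives
$$0=\kappa(0)\ge\kappa(-\eta)+\eta f+v\eta^2/2.$$
Using (4) and $\eta(h-f)=\ell$, we get
$$\pi(h)=\pi_{-\eta}(h)\,e^{\kappa(-\eta)+\eta h}\le v^{-1/2}e^{\ell-v\eta^2/2}.$$
Now $v\eta^2=\ell\sqrt R/(4e^5)$. So (8) gives
$$\mathbb P_h(E)\le\sqrt{8e^5}\,R^{1/4}\exp\Big(-\ell\Big(\frac{\sqrt R}{8e^5}-2\Big)\Big).$$
Since $\ell\ge1$, this is at most $1/4$ for all $R\ge R_0$, if $R_0$ is large enough.

*Step 3: otherwise the two sizes are confused.* On $G\setminus E$, the mean of $\pi_{-\eta}$ is at most $f$. By (3), $\pi_{-\eta}(h)\le\pi_{-\eta}(f)$, which means that $\pi(f)\ge e^{-\ell}\pi(h)$.

Under $\mathbb P_h$, the probability that $G\setminus E$ holds and the GAR answers plus is at least $3/4-1/4-\delta\ge7/16$. By (8),
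$$\mathbb P_f(\text{the GAR answers plus})\ge\tfrac7{16}e^{-\ell}\ge\tfrac7{16}\sqrt\delta>\delta.$$
This contradicts the accuracy of the GAR. ◀

### B.4 Proof of Theorem 14

Lemmas 11, 12 and 13(a) give every term of the first bound except $n\ln(1+nL/k^2)/\lambda^2$.

If $k>n/2$, then $n\ln(1+nL/k^2)\le2nL/k$, and part (a) of Lemma 13 suffices. So assume $k\le n/2$. Checking the two possible values of $\ell$ shows that
$$\ln(1+nL/k^2)\le2\ln(1+R)+L/k.$$
It remains to prove $Q\ge cn\ln(1+R)/\lambda^2$.

If $R\ge R_0$, this follows from part (c). If $R<R_0$, then $n\ln(1+R)\le C\min\{n,n^2L/k^2\}$. When $L\le n/32$, part (b) applies. When $L>n/32$, we have $n\le32nL/k$, and part (a) applies.

Finally, let $n=2f+1$. If $L\le n/32$, part (b) gives $Q\ge cn$. Otherwise $J\ge\min\{f,L/\ln3\}\ge cn$, and Lemma 11 gives the same conclusion. ◀

### B.5 Proof of Proposition 16

Fix $\mu$ and let all workers be correct. Suppose that, with positive probability, some coordinate receives at most $f$ reads. Then there are a coordinate $j$, a set $\mathcal B$ of $f$ workers and a number $b$ for which the following event has probability $p>0$: all reads in coordinate $j$ fall in $\mathcal B$, and $\|A-\mu\|\le b$.

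Add $x>0$ to coordinate $j$ of $\mu$ and of every vector outside $\mathcal B$, and regard $\mathcal B$ as Byzantine. On that event the output is unchanged. The expected error is therefore at least $p(x-b)$, which is unbounded as $x$ grows. ◀
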